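# Differential Test Performance without Classroom Identifiers: Minimax Rates for Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuersteiner, Prucha and Zeng (2024) measure peer effects from differences between closely related test scores. Their method allows arbitrary sorting, but the analyst must know who shares a classroom. We determine what can be learned when only the school is known. There are $S$ schools, each with $C\ge2$ classrooms of a common known size $m\ge3$, and $T\ge2$ tests. The model has school-by-test effects, no other covariates, and conditionally homoskedastic shocks with bounded eighth moments. For a peer effect in $[0,1]$, the minimax mean absolute error is of order $\min\{1,(m/T)^{1/2}S^{-1/4}\}$, with constants free of $S$, $C$, $m$ and $T$. With classroom identifiers it is of order $(SCT)^{-1/2}$. The peer effect thus remains estimable, even from two tests and without normality, but more classrooms per school do not improve the rate. If the sign of the effect is unknown, no estimator converges faster than $S^{-1/6}$, and six tests suffice to attain this exponent.

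## 1 Introduction

We study how much information about peer effects survives in differential test scores when the data do not record classrooms. Kuersteiner, Prucha and Zeng (2024), henceforth KPZ, difference two tests of the same skill to remove ability, teacher quality and sorting. They infer the peer effect $\rho$ from the correlation of the differences among classmates. The assignment mechanism can be unknown, but its outcome must be observed. KPZ point out that Project STAR supplies this information through third grade only.

We ask whether this requirement can be dropped. We keep the conditional mean and variance restrictions of KPZ and assume bounded eighth moments. Classrooms have a common known size, and there are no covariates apart from school effects. Our main result gives the following minimax rates for $\rho\in[0,1]$, uniformly in all four dimensions of the sample.

| Analyst observes | School-by-test effects | Minimax mean absolute error |
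|---|---|---|
| classrooms | unrestricted | $(SCT)^{-1/2}$ |
| schools only | absent | $(ST)^{-1/2}$ |
| schools only | unrestricted | $\min\{1,(m/T)^{1/2}S^{-1/4}\}$ |

The last row is the central one, since KPZ include school effects in every specification of their differenced equation. With two tests, an error of $\varepsilon$ requires of the order of $\varepsilon^{-2}$ labelled classrooms. Without labels it requires $m^2\varepsilon^{-4}$ schools, however many classrooms each contains. This many schools also suffice. The sign restriction matters, because without it the lower bound worsens from $S^{-1/4}$ to $S^{-1/6}$.

Inferring interactions from excess variance goes back to Glaeser, Sacerdote and Scheinkman (1996) and Graham (2008), and the estimators for the first two rows apply their idea. Pereda-Fernández (2017) uses higher moments with observed classrooms. Work on unobserved links draws on other variation. Lewbel, Qu and Tang (2023) and Boot and Juodis (2026) use individual regressors, and de Paula, Rasul and Souza (2025) recover the network from a panel. Rose and Yu (2021) obtain identification when the recorded groups are subsets of the true ones. They set aside our case, in which a recorded group merges several true groups.

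The closest lower bounds concern the broken sample problem, where two files hold correlated pairs in unknown order. Bai and Hsing (2005) show that the information in such data can stay bounded as the files grow. Jiao, Wu and Xu (2025) find sharp detection thresholds, including their dependence on dimension. Bi, Schmitzer and Stier (2026) give estimation rates from many broken samples that are uniform in the file size. Han and Niles-Weed (2024) bound the distance from permutation mixtures to product laws.

Our second row is the counterpart of the broken sample results for groups of any size. To our knowledge the third row has no counterpart. It requires a bound on the likelihood ratio after its leading term has been removed, and the bound must improve at the correct speed as groups grow. We use a Hermite expansion of the likelihood ratio, a standard device (Kunisky, Wein and Bandeira, 2019). The main new step uses translation invariance to reduce the expansion to the terms in which no student enters linearly.

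Section 2 presents the model and the rates. Section 3 describes the estimators. Section 4 evaluates a power bound at the dimensions of Project STAR. Section 5 constructs the distributions behind the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Model

### 2.1 Schools, Classrooms and Test Scores

There are $S\ge1$ schools. Each has $N=Cm$ students in $C\ge2$ classrooms of size $m\ge3$. Put $k=m-1$. Let $J_s$ be the $N\times N$ matrix that replaces each entry of a vector by its classroom mean in school $s$. Then $M_s=(mJ_s-I)/k$ computes leave-out means. Scores on test $t=1,\dots,T$, where $T\ge2$, are

$$
y_{st}=\mu_s+\gamma_{st}\mathbf 1+(I+\rho M_s)u_{st}. \tag{1}
$$

The vector $\mu_s$ collects everything that is common to the tests, and the scalar $\gamma_{st}$ is a school-by-test effect. Let $\mathcal Z$ be the sigma field generated by all $J_s$, $\mu_s$ and $\gamma_{st}$. Their joint law is unrestricted. Let $\mathcal F_{sit}$ be generated by $\mathcal Z$ and all shocks other than $u_{sit}$.

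**Assumption 1.** $E[u_{sit}\mid\mathcal F_{sit}]=0$.

**Assumption 2.** $E[u_{sit}^2\mid\mathcal F_{sit}]=\sigma_t^2$ for unknown constants $\sigma_t^2\ge1/K_u$, and $E[u_{sit}^8\mid\mathcal F_{sit}]\le K_u$. Here $K_u\ge2000$ is fixed.

Assumption 1 is the identifying restriction of KPZ. Assumption 2 is their variance restriction for one class type, with a stronger moment bound. The value 2000 serves only to admit normal shocks with variance in $[1/2,2]$. Shocks need not be independent or identically distributed.

The analyst knows $m$ and observes all $y_{st}$. Since $J_s$ is arbitrary, the order of the students within a school need not reveal anything about classrooms.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on $K_u$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean, operator, Frobenius and $L^q$ norms are $|\cdot|$, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_q$.

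### 2.2 Differential Scores

Let $\bar J=\mathbf 1\mathbf 1'/N$ and $Q=I-\bar J$, and define

$$
\beta=\frac{C-1}{N-1}\in\Big[\frac1{2m},\frac1m\Big],\qquad G_s=J_s-\bar J-\beta Q .
$$

We drop the index $s$ when convenient. The matrix $G$ has zero diagonal. For $i\ne j$,

$$
G_{ij}=\frac1m\Big(1\{i,j\text{ are classmates}\}-\frac{k}{N-1}\Big).
$$

Hence $G\mathbf 1=0$, and $G$ has mean zero under a uniformly random partition into classrooms. Also $\|G\|_{op}\le1$ and $\operatorname{tr}G^2=(N-1)\beta(1-\beta)\le C$.

For $a=1,\dots,\bar T=\lfloor T/2\rfloor$ let $d_{sa}=y_{s,2a-1}-y_{s,2a}$ and $\epsilon_{sa}=u_{s,2a-1}-u_{s,2a}$. Subtracting the school mean gives

$$
e_{sa}=Qd_{sa}=R_s\epsilon_{sa},\qquad R_s=(1-\rho/k)(I-J_s)+(1+\rho)(J_s-\bar J).
$$

Conditional on $\mathcal Z$ and all $\epsilon_{s'b}$ with $(s',b)\ne(s,a)$, the covariance matrix of $e_{sa}$ is $v_a\Sigma_s$. Here $v_a$ is a constant and $\Sigma_s$ is the correlation matrix

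$$
\Sigma_s=\frac N{N-1}(Q+\lambda G_s),\qquad
\lambda=\lambda(\rho)=\frac{r^2-1}{1+\beta(r^2-1)},\qquad r=\frac{1+\rho}{1-\rho/k}. \tag{2}
$$

For $\rho\in[-1/2,1]$ we have $r\in[2/5,4]$, and therefore

$$
v_a\asymp1,\qquad \lambda(0)=0,\qquad d\lambda/d\rho\asymp1. \tag{3}
$$

### 2.3 Minimax Rates

Let $\mathcal R=\inf_{\hat\rho}\sup E|\hat\rho-\rho|$. The infimum is over estimators based on the scores. The supremum is over all laws that satisfy (1) and Assumptions 1 and 2 with $\rho\in[0,1]$. Define $\mathcal R_{\rm class}$ in the same way when the $J_s$ are also observed. Define $\mathcal R_0$ for the case where the $J_s$ are unobserved but all $\gamma_{st}$ are known to be zero.

**Theorem 2.1.** *For all $S\ge1$, $C\ge2$, $m\ge3$ and $T\ge2$:*

(i) $\mathcal R_{\rm class}\asymp(SCT)^{-1/2}$;

(ii) $\mathcal R_0\asymp(ST)^{-1/2}$;

(iii) $\mathcal R\asymp\min\{1,(m/T)^{1/2}S^{-1/4}\}$.

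By (iii), uniformly consistent estimation without classroom identifiers is possible if and only if $ST^2/m^2\to\infty$. The lower bounds use independent normal shocks and random assignment. They continue to hold if these features are assumed, and in any larger model.

Let $\mathcal R_\pm$ be defined like $\mathcal R$, but with $\rho\in[-1/2,1]$.

**Theorem 2.2.** *For the same range of $S,C,m,T$, we have $\mathcal R_\pm\gtrsim\min\{1,(m/T)^{1/2}S^{-1/6}\}$. If $T\ge6$, then $\mathcal R_\pm\lesssim mS^{-1/6}$.*

## 3 Estimation

When a statistic below estimates a monotone function of $\rho$, the estimator $\hat\rho$ is the point of the parameter interval at which that function is closest to the statistic. We set $\hat\rho=0$ if a denominator vanishes.

### 3.1 Two Benchmarks

If classrooms are observed, we estimate $\lambda(\rho)$ by

$$
\frac{\sum_{s,a}e_{sa}'G_se_{sa}}{\beta(1-\beta)\sum_{s,a}|e_{sa}|^2}. \tag{4}
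$$

If they are unobserved and there are no school effects, peer effects still raise the variance of school totals. We estimate $(1+\rho)^2/(1+\rho^2/k)$ by

$$
\frac{\sum_{s,a}(\mathbf 1'd_{sa})^2}{\sum_{s,a}|d_{sa}|^2}. \tag{5}
$$

### 3.2 School Effects and Four or More Tests

School effects absorb the totals in (5), so we turn to fourth moments. Define

$$
\tau(\rho)=\frac{\operatorname{tr}\Sigma^2}{N}=\frac N{N-1}\big\{1+\beta(1-\beta)\lambda(\rho)^2\big\}. \tag{6}
$$

This quantity does not depend on the partition. With two or more differential scores we estimate it by

$$
\hat\tau=N\,\frac{\sum_s\sum_{a<b}(e_{sa}'e_{sb})^2}{\sum_s\sum_{a<b}|e_{sa}|^2|e_{sb}|^2}. \tag{7}
$$

This is a pooled version of the sphericity statistics of John (1971) and Chen, Zhang and Zhong (2010). Near zero the signal in (6) is of order $\rho^2/m$, and the noise in (7) is of order $1/(T\sqrt S)$. Equating them gives the rate in Theorem 2.1(iii).

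### 3.3 School Effects and Two Tests

With one differential score $e_s=e_{s1}$, we use the dispersion of $|e_s|^2$ across schools. Heavy tails also raise this dispersion, so a second equation is needed. Let $\kappa\ge-2$ be the average excess kurtosis of the entries of $\epsilon_{s1}$. Let $w(\rho)=\sum_jR_{ij}^4/(\sum_jR_{ij}^2)^2$, which depends on neither $i$ nor the partition. Expanding the powers and using Lemma B.1(i) gives

$$
\frac1{Nv_1^2}\sum_iE\,e_{si}^4-3=\kappa w(\rho),\qquad
\frac1{Nv_1^2}E\big(|e_s|^2-Nv_1\big)^2=\kappa+2\tau(\rho). \tag{8}
$$

Write $F(\rho,\kappa)$ for the pair of right-hand sides. The next lemma shows that these two moments determine $\rho\ge0$ globally, whatever the kurtosis.

**Lemma 3.1.** *For $\rho_1,\rho_2\in[0,1]$ and $\kappa_1,\kappa_2\ge-2$,*

$$
|\rho_2^2-\rho_1^2|\le80m\,|F(\rho_2,\kappa_2)-F(\rho_1,\kappa_1)| .
$$

Let $\hat v_a=(SN)^{-1}\sum_s|e_{sa}|^2$. Let $\hat F$ be the pair of left-hand sides of (8), with $\hat v_1$ in place of $v_1$ and averages over schools in place of expectations. For $T\in\{2,3\}$ we choose $(\hat\rho,\hat\kappa)$ to minimize $|\hat F-F(\rho,\kappa)|$ over $[0,1]\times[-2,\infty)$.

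## 4 Implications for Project STAR

The constants in Theorem 2.1 are not optimized. For testing we can give a bound with an explicit constant. Let $\Phi$ be the standard normal distribution function, and let

$$
\mathcal I=\frac{(T-1)\beta^2(1-\beta)^2(N-1)^2}{4N(N-3)}\Big(T+\frac2{(N-1)(N-2)}\Big).
$$

**Theorem 4.1.** *Fix $m$, $C$ and $T$, and let $S\to\infty$. Suppose $\rho_S>0$ and $\sqrt{S\mathcal I}\,\lambda(\rho_S)^2\to h\in(0,\infty)$. The model of Theorem 2.1(iii) contains laws with $\rho=\rho_S$ against which every test of $\rho=0$ with asymptotic level $\alpha$ has asymptotic power at most $\Phi(h-\Phi^{-1}(1-\alpha))$.*

The STAR kindergarten sample has 79 schools, 325 classrooms and 6,325 students. Using classroom identifiers, KPZ estimate $\rho$ at 0.424 with a standard error of 0.075.

Take $S=79$, $C=4$, $m=20$, $T=2$ and $\rho=0.4$. Then $\lambda\approx1.005$, $\sqrt{\mathcal I}\approx0.026$ and $h\approx0.23$. The bound on the power of a 5 percent test is about 8 percent. It reaches 80 percent at about 9,000 schools. These figures evaluate an asymptotic formula at the laws constructed below. They are not finite sample bounds, and they use only the dimensions of the STAR data.

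## 5 Lower Bounds

Let $p=T-1$. For $|\lambda|<1$, define the law $\mathbb P_\lambda$ of an $N\times p$ matrix in two steps. Draw a uniformly random partition into classrooms. Then draw $p$ independent columns from $\mathcal N(0,I+\lambda G)$. Let $L_\lambda=d\mathbb P_\lambda/d\mathbb P_0$.

To embed these laws in the model, take $|\lambda|\le1/10$ and $\zeta\ge\max\{0,(1-\beta)\lambda\}$. Let $\rho$ solve $\lambda(\rho)=\lambda$, and put $\sigma^2=(1-\beta\lambda)/(1-\rho/k)^2\in[1/2,2]$. Then

$$
\Omega:=\sigma^2(I+\rho M)^2=(1-\beta\lambda)I+\lambda J .
$$

Let $O$ be a $T\times p$ matrix whose columns are orthonormal and orthogonal to the vector of ones. In the design $D(\lambda,\zeta)$, schools are independent and each is generated as follows.

- The partition is uniform, and given the partition $\mu\sim\mathcal N(0,\Lambda I-\Omega/T)$, for a fixed $\Lambda\ge1$.
- Independently, the shocks are i.i.d. $\mathcal N(0,\sigma^2)$.
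- Independently, $(\gamma_1,\dots,\gamma_T)'\sim\mathcal N\big(0,\{\zeta-(1-\beta)\lambda\}OO'/N\big)$.

Assumptions 1 and 2 hold. A large $\Lambda$ makes the correlation between tests as close to one as desired.

Let $Y=(y_1,\dots,y_T)$. The vector of average scores is $\mathcal N(0,\Lambda I)$ and is independent of $(J,YO)$. Given the partition, the columns of $YO$ are independent $\mathcal N(0,I+\lambda G+\zeta\bar J)$. Thus a school's data can be produced from a draw of $\mathbb P_\lambda$. One adds an independent $\mathcal N(0,\zeta\bar J)$ vector to each column and appends independent average scores. For fixed $\zeta$ this operation does not involve $\lambda$, so it cannot increase the distance between two laws.

The next lemma is the main step in the lower bounds. Its right-hand side does not involve $C$.

**Lemma 5.1.** *There are mutually orthogonal, mean zero polynomials $g_j$ of degree at most $2j$, not depending on $\lambda$, such that $L_\lambda=1+\sum_{j\ge2}\lambda^jg_j$ in $L^2(\mathbb P_0)$. For an absolute constant $K_0$,*

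$$
\|g_j\|_2^2\le\Big(K_0\,\frac{p+\min\{j,m\}}m\Big)^j .
$$

Let $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Corollary 5.1.** *There is an absolute constant $c_0\in(0,1/100]$ such that, if $\lambda^2\le c_0\min\{1,m/p\}$ and $\eta=p\lambda^2/m$, then*

$$
\operatorname{Hel}^2(\mathbb P_\lambda,\mathbb P_0)\lesssim\eta^2,\qquad
\operatorname{Hel}^2(\mathbb P_\lambda,\mathbb P_{-\lambda})\lesssim\eta^3 .
$$

## 6 Conclusions

Under Assumptions 1 and 2 and a common known class size, differential scores determine a nonnegative peer effect without classroom identifiers. Once school effects are allowed, the cost is large. The effective sample size is $ST^2/m^2$, and the error falls with its fourth root. No estimator improves on this in the worst case.

We have not treated unequal class sizes, or covariates that help predict classroom membership. For an effect of unknown sign, Theorem 2.2 settles the exponent of $S$ when $T\ge6$. It leaves open the case $T\le5$ and the exact dependence on $m$ and $T$.

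## References

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields* 131.

Bi, H., B. Schmitzer and T. D. Stier (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Boot, T. and A. Juodis (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Chen, S. X., L.-X. Zhang and P.-S. Zhong (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association* 105.

de Paula, Á., I. Rasul and P. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies* 92.

Glaeser, E., B. Sacerdote and J. Scheinkman (1996). Crime and social interactions. *Quarterly Journal of Economics* 111.

Graham, B. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

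Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

John, S. (1971). Some optimal multivariate tests. *Biometrika* 58.

Kuersteiner, G. M., I. R. Prucha and Y. Zeng (2024). Differential test performance and peer effects. arXiv:2406.05283.

Kunisky, D., A. Wein and A. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lewbel, A., X. Qu and X. Tang (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Pereda-Fernández, S. (2017). Social spillovers in the classroom: Identification, estimation and policy analysis. *Economica* 84.

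Rose, C. and L. Yu (2021). Peer effects with miss-specified peer groups. arXiv:2104.10365.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## A Proofs

### Proof of Lemma 5.1

We use the polynomial norm $\|\cdot\|$, the isometry $\mathrm{He}$ and the polynomials $q_H^{(j)}$ of Appendix B. Let $f_j=E\,q_G^{(j)}$, with the expectation taken over the partition. Lemma B.2(i) gives the expansion with $g_j=\mathrm{He}[f_j]$, so $\|g_j\|_2=\|f_j\|$. Since $EG=0$, we have $f_1=0$. Fix $j\ge2$ and write $f=f_j$.

*Step 1: high degrees.* Suppose $j>N/4$. Jensen's inequality and Lemma B.2(iii) give $\|f\|^2\le(6+12p/m)^j$. This suffices, because $\min\{j,m\}\ge m/2$. From now on let $d=2j\le N/2$.

*Step 2: removing students who enter linearly.* The degree of student $i$ in a monomial is its total degree in $z_i=(z_{i1},\dots,z_{ip})'$. Let $f^{[l]}$ collect the monomials of $f$ in which exactly $l$ students have degree one, and set $f^{[-1]}=0$. We claim that

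$$
\|f\|^2\le\exp(4d)\,\|f^{[0]}\|^2. \tag{9}
$$

Write $\partial/\partial z_{it}=\partial_{it}^{(1)}+\partial_{it}^{(2)}+\partial_{it}^{(3)}$. The three operators act only on monomials in which student $i$ has degree one, two, and at least three, respectively. Put $D_t^{(b)}=\sum_i\partial_{it}^{(b)}$ for $b=1,2,3$. These operators change the number of students of degree one by $-1$, $+1$ and $0$. Since $G\mathbf 1=0$, we have $\sum_i\partial f/\partial z_{it}=0$. Collecting the terms with $l-1$ students of degree one gives

$$
D_t^{(1)}f^{[l]}=-D_t^{(3)}f^{[l-1]}-D_t^{(2)}f^{[l-2]},\qquad 1\le l\le d. \tag{10}
$$

Every homogeneous $g$ of degree $d$ satisfies $\sum_{i,t}\|\partial g/\partial z_{it}\|^2=d\|g\|^2$. For $b=2,3$, a monomial can occur in $\partial_{it}^{(b)}g$ only if student $i$ has positive degree in it. There are at most $d$ such students. Applying the Cauchy–Schwarz inequality to each coefficient yields

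$$
\sum_t\|D_t^{(b)}g\|^2\le d^2\|g\|^2,\qquad b=2,3 .
$$

In contrast, a monomial can occur in $\partial_{it}^{(1)}f^{[l]}$ only if student $i$ has degree zero in it. There are at least $N-d\ge d$ such students. The coefficient is the same for all of them, because $f^{[l]}$ is invariant under permutations of students. Hence

$$
\sum_t\|D_t^{(1)}f^{[l]}\|^2\ge d\sum_{i,t}\|\partial_{it}^{(1)}f^{[l]}\|^2=d\,l\,\|f^{[l]}\|^2 .
$$

With (10), these bounds give $\|f^{[l]}\|\le\sqrt{d/l}\,\big(\|f^{[l-1]}\|+\|f^{[l-2]}\|\big)$. The sequence $d^l/l!$ is nondecreasing for $l\le d$. Induction therefore shows that $\|f^{[l]}\|^2\le(4d)^l\|f^{[0]}\|^2/l!$. Summing over $l$ proves (9).

*Step 3: a bound for a fixed partition.* For a set $U$ of students and a polynomial $g$, let $g_U$ collect the monomials in which students in $U$ have degree at least two and all others have degree zero. Then $f^{[0]}$ is the orthogonal sum of the $f_U$ with $1\le|U|\le j$.

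Fix such a set, with $|U|=v$, and fix a partition. For $i\in U$ let $n_i$ be the number of members of $U$ in the classroom of $i$. Put

$$
\delta_i=\frac{n_i-1}m+\frac vN .
$$

We have $|G_{ii'}|\le1/m$ for classmates and $|G_{ii'}|\le1/N$ otherwise. Thus

$$
\sum_{i'\in U}|G_{ii'}|\le\delta_i\le\frac{2\min\{j,m\}}m\le2 .
$$

Define $H_{ii'}=G_{ii'}(\delta_i\delta_{i'})^{-1/4}$ for $i,i'\in U$, and zero elsewhere. By symmetry and the inequality $2|ab|\le a^2+b^2$,

$$
\operatorname{tr}H^2\le\frac1m\sum_{i,i'\in U}\frac{|G_{ii'}|}{\delta_i}\le\frac jm,\qquad
|x'Hx|\le\sum_{i,i'\in U}\frac{|G_{ii'}|\,x_i^2}{\sqrt{\delta_i}}\le\max_i\sqrt{\delta_i}\;|x|^2 .
$$

Lemma B.2(iii) now gives $\|q_H^{(j)}\|^2\le\{3(4\min\{j,m\}+p)/m\}^j$.

Consider a monomial supported on $U$ with degrees $d_i\ge2$. Its squared coefficient in $q_G^{(j)}$ equals its squared coefficient in $q_H^{(j)}$ times $\prod_i\delta_i^{d_i/2}$. This factor is at most $2^j\prod_i\delta_i$. Therefore

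$$
\|(q_G^{(j)})_U\|\le\Delta^{j/2}\prod_{i\in U}\sqrt{\delta_i},\qquad \Delta=24\,\frac{p+\min\{j,m\}}m. \tag{11}
$$

*Step 4: averaging.* Averaging (11) over partitions for fixed $U$ is the same as averaging over sets of size $v$ for a fixed partition. Let $W_v=\sum_{|U|=v}\prod_{i\in U}\sqrt{\delta_i}$. The triangle inequality gives $\|f_U\|\le\Delta^{j/2}W_v/\binom Nv$, and so

$$
\sum_{|U|=v}\|f_U\|^2\le\Delta^jW_v^2\Big/\binom Nv. \tag{12}
$$

Put $\theta=\sqrt{v/N}$ and $x=m\theta^2=v/C$. Holding $\theta$ fixed, extend the sum defining $\theta^vW_v$ to sets of all sizes. It then factors over classrooms:

$$
\theta^vW_v\le\Big[1+\sum_{n=1}^m\binom mn\theta^n\Big(\frac{n-1}m+\theta^2\Big)^{n/2}\Big]^C
\le\Big[1+x+\sum_{n\ge2}\frac{\{x(n+x)\}^{n/2}}{n!}\Big]^C .
$$

We have $\{x(n+x)\}^{n/2}\le(2x)^n+(2xn)^{n/2}$. Using $n^n\le3^nn!$ and then the Cauchy–Schwarz inequality with weights $2^{-n}$,

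$$
\sum_{n\ge2}\frac{(2xn)^{n/2}}{n!}\le\sum_{n\ge2}\sqrt{\frac{(6x)^n}{n!}}
\le\sqrt{\exp(12x)-1-12x}\le\exp(12x)-1 .
$$

The bracket is thus at most $\exp(2x)+\exp(12x)-1\le\exp(14x)$. Hence $W_v\le\theta^{-v}\exp(14v)$. Since $\binom Nv\ge\theta^{-2v}$, the right-hand side of (12) is at most $\Delta^j\exp(28v)$. Summing over $v\le j$ and using (9) gives $\|f\|^2\le j\exp(36j)\Delta^j$. ∎

### Proof of Corollary 5.1

Take $c_0\le1/(4K_0)$, so that $K_0\lambda^2(p+m)/m\le1/2$. For $i\in\{2,3,4\}$, Lemma 5.1 gives

$$
\sum_{j\ge i}\lambda^{2j}\|g_j\|_2^2\le\sum_{j\ge i}\{K_0(1+j)\eta\}^i\,2^{-(j-i)}\lesssim\eta^i. \tag{13}
$$

The first claim follows from $\operatorname{Hel}^2(\mathbb P_\lambda,\mathbb P_0)\le\|L_\lambda-1\|_2^2$.

For the second, (13) gives $\|L_\lambda-L_{-\lambda}\|_2^2\lesssim\eta^3$. It also gives $(L_\lambda+L_{-\lambda})/2=1+\lambda^2g_2+V$ with $\|V\|_2^2\lesssim\eta^4$. Hypercontractivity states that $\|g\|_4\le3^{d/2}\|g\|_2$ for a Gaussian chaos $g$ of degree $d$ (Janson, 1997, Theorem 5.10). Thus $\|\lambda^2g_2\|_4^4\lesssim\eta^4$. By Markov's inequality, the event $\{L_\lambda+L_{-\lambda}<1\}$ has $\mathbb P_0$-probability $\lesssim\eta^4$.

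Use $(\sqrt a-\sqrt b)^2\le|a-b|$ on this event and $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ off it. The Cauchy–Schwarz inequality gives $\operatorname{Hel}^2(\mathbb P_\lambda,\mathbb P_{-\lambda})\lesssim\eta^{3/2}\eta^2+\eta^3\lesssim\eta^3$. ∎

### Proof of the Lower Bounds in Theorems 2.1 and 2.2

Suppose two designs have squared Hellinger distance at most $1/(4S)$ per school. Their samples are then within total variation distance $1/2$. Every estimator has mean absolute error at least $|\rho_1-\rho_2|/8$ under one of them (Tsybakov, 2009, Chapter 2). By (3), the difference in $\rho$ is of the same order as the difference in $\lambda$. Below, $\lambda>0$ and $c$ is a sufficiently small absolute constant.

For Theorem 2.1(iii), compare $D(0,1)$ and $D(\lambda,1)$ with $\lambda^2=c\min\{1,m/(p\sqrt S)\}$. By Corollary 5.1 the squared distance is $\lesssim c^2/S$.

For Theorem 2.2, compare $D(\lambda,1)$ and $D(-\lambda,1)$ with $\lambda^2=c\min\{1,m/(pS^{1/3})\}$. The squared distance is $\lesssim c^3/S$.

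For the other two bounds, put $\zeta=(1-\beta)\lambda$ and compare $D(0,0)$ with $D(\lambda,\zeta)$. Neither has school effects. The squared Hellinger distance is at most the Kullback–Leibler divergence. For $p$ independent draws from $\mathcal N(0,I+H)$ and from $\mathcal N(0,I)$, with $\|H\|_{op}\le1/2$, it is therefore at most $p\operatorname{tr}H^2$.

If the partition is observed, this bounds the squared distance by $p\lambda^2\operatorname{tr}(J-\beta I)^2\le p\lambda^2C$. Taking $\lambda^2=c/(SCp)$ proves (i).

If it is unobserved, take $\lambda^2=c/(Sp)$ and pass through $D(0,\zeta)$. The squared distance from $D(0,0)$ to $D(0,\zeta)$ is at most $p\zeta^2\le c/S$. That from $D(0,\zeta)$ to $D(\lambda,\zeta)$ is $\lesssim\eta^2\le c/S$. The triangle inequality proves (ii). ∎

### Proof of Lemma 3.1

Let $l=N-m$. The diagonal entries of $R$ equal $D=1-(1+\rho)/N\in[2/3,1]$. Each row of $R/D$ has one entry $1$, $k$ entries $x$ and $l$ entries $-z$, where

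$$
z=\frac{1+\rho}{ND},\qquad x=\frac{\rho}{kD}-z .
$$

For $\rho\in[0,1]$ we have

$$
lz=1+kx,\qquad 0<z\le\tfrac12,\qquad -z\le x\le\tfrac1k,\qquad
\frac{dx}{d\rho}=\frac{1-1/C}{kD^2}\ge\frac1{2k}.
$$

The nonzero eigenvalues of $R/D$ are $A=1-x$ and $B=Nz\le3$. Their multiplicities are $N\pi_1$ and $N\pi_2$, where $\pi_1=k/m$ and $\pi_2=(C-1)/N$. They satisfy $\pi_1A+\pi_2B=1$, $B-A=m(x+z)$ and $A/B\ge1/4$.

Put $s_q=1+kx^q+lz^q$ for $q=2,4$. Then $s_2=\pi_1A^2+\pi_2B^2$, $w=s_4/s_2^2$ and $\tau=(\pi_1A^4+\pi_2B^4)/s_2^2$. Differentiate in $x$, using $dz/dx=k/l$, $dB/dx=\pi_1/\pi_2$ and the identities

$$
(A^2+AB+B^2)s_2-\pi_1A^4-\pi_2B^4=AB(A+B),
$$

$$
s_4-s_2(x^2-xz+z^2)=A(1+z)(1+x-z).
$$

The result is

$$
\frac{d\tau}{dx}=\frac{4k(x+z)A}{s_2}\cdot\frac{B(A+B)}{s_2^2},\qquad
\frac{d\log w}{dx}=-\frac{4k(x+z)A}{s_2}\cdot\frac{(1+z)(1+x-z)}{s_4}. \tag{14}
$$

In particular, $w$ is nonincreasing in $\rho$.

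Next, $B-s_2=\pi_1A(B-A)=k(1-x)(x+z)\ge x+z\ge0$. Hence $w\ge B^{-2}\ge1/9$. We also have $xs_2/2\le x+z$. This is clear if $x\le0$. If $x>0$, it follows from $s_2=1+kx^2+(1+kx)z\le3/2+2z$. Thus $B/s_2\ge1+x/2$, and

$$
\frac{(1+z)(1+x-z)}{s_4}\le\Big(1+\frac x2\Big)^2\le\frac{B^2}{s_2^2}.
$$

Let $\Psi=\tau+\log w$. By (14),

$$
\frac{d\Psi}{dx}\ge\frac{4k(x+z)A^2B}{s_2^3}\ge4\rho\,\frac{A^2}{B^2}\ge\frac\rho4 .
$$

So $\Psi(\rho_2)-\Psi(\rho_1)\ge(\rho_2^2-\rho_1^2)/(16k)$ whenever $\rho_1\le\rho_2$, which we may assume.

Write $(\delta_1,\delta_2)=F(\rho_2,\kappa_2)-F(\rho_1,\kappa_1)$, $w_i=w(\rho_i)$ and $\tau_i=\tau(\rho_i)$. Eliminating $\kappa_1$ gives

$$
\delta_2-\delta_1/w_1=2(\tau_2-\tau_1)+\kappa_2(1-w_2/w_1)\ge2\{\Psi(\rho_2)-\Psi(\rho_1)\}.
$$

Here we used $\kappa_2\ge-2$ and $0\le1-w_2/w_1\le\log(w_1/w_2)$. Hence $\rho_2^2-\rho_1^2\le8k(|\delta_2|+9|\delta_1|)$. ∎

### Proof of the Upper Bounds in Theorem 2.1

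We condition on $\mathcal Z$ throughout. By Lemma B.1(ii) and Chebyshev's inequality, the denominators of (4) and (5) fall below half their means with probability $\lesssim1/(STN)$. For $\hat v_a$ this probability is $\lesssim1/(SN)$.

For the denominator of (7) it is $\lesssim1/(ST)$. Indeed, its terms divided by $N^2$ have bounded second moments, and two terms are uncorrelated unless they share an index $(s,a)$. Since $\hat\rho$ is bounded, these events contribute no more than the claimed rates. We work on their complements.

*Part (i).* Divide the numerator and denominator of (4) by $S\bar TN\beta(1-\beta)\asymp STC$. The denominator then has mean $\asymp1$, and the ratio of the means is $\lambda$. Since $\|RGR\|_F\lesssim\sqrt C$, Lemma B.1(ii) shows that both standard deviations are $\lesssim(SCT)^{-1/2}$. Now use (3).

*Part (ii).* Divide the numerator and denominator of (5) by $S\bar TN$. The denominator has mean $\asymp1$, and both standard deviations are $\lesssim(ST)^{-1/2}$. The ratio of the means is $(1+\rho)^2/(1+\rho^2/k)$. Its derivative is $2(1+\rho)(1-\rho/k)/(1+\rho^2/k)^2\ge4/9$.

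*Part (iii), $T\ge4$.* Define

$$
\psi_{sab}=\frac{(e_{sa}'e_{sb})^2}N-\tau\frac{|e_{sa}|^2|e_{sb}|^2}{N^2},\qquad
\xi_{sa}=\frac{e_{sa}'(\Sigma_s-\tau Q)e_{sa}}N .
$$

Then $|\hat\tau-\tau|\lesssim|\bar\psi|$, where $\bar\psi$ is the average of the $\psi_{sab}$. Conditional on all vectors $\epsilon_{s'a'}$ other than $\epsilon_{sb}$, the mean of $\psi_{sab}$ is $v_b\xi_{sa}$ and the mean of $\xi_{sb}$ is zero. Thus the $\xi_{sa}$ are mutually orthogonal. So are the remainders $\psi_{sab}-v_b\xi_{sa}-v_a\xi_{sb}$, because each has conditional mean zero when either of its two vectors is integrated out.

Lemma B.1(ii) gives $\|e_{sa}'e_{sb}\|_4\lesssim\sqrt N$ and $\||e_{sa}|^2\|_4\lesssim N$. Hence $\|\psi_{sab}\|_2\lesssim1$. By (2) and (6), $\|\Sigma_s-\tau Q\|_F\lesssim|\rho|\sqrt C$, so $\|\xi_{sa}\|_2\lesssim|\rho|/m$. Splitting $\bar\psi$ into the two averages, we obtain

$$
m|\hat\tau-\tau|\le X_1+|\rho|X_2,\qquad \|X_1\|_2\lesssim\frac m{T\sqrt S},\qquad \|X_2\|_2\lesssim\frac1{\sqrt{ST}}, \tag{15}
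$$

for nonnegative $X_1,X_2$. The derivation of (15) is valid for all $\rho\in[-1/2,1]$.

For $\rho,\hat\rho\in[0,1]$, (3) and (6) give $|\hat\rho^2-\rho^2|\lesssim m|\hat\tau-\tau|$. If $\hat\rho+\rho\le\sqrt{X_1}$, then $|\hat\rho-\rho|\le\sqrt{X_1}$. Otherwise divide by $\hat\rho+\rho$. In both cases $|\hat\rho-\rho|\lesssim\sqrt{X_1}+X_2$, which has expectation $\lesssim(m/T)^{1/2}S^{-1/4}$.

*Part (iii), $T\in\{2,3\}$.* Let $\kappa_s\ge-2$ be the average excess kurtosis of the entries of $\epsilon_{s1}$, conditional on $\epsilon_{11},\dots,\epsilon_{s-1,1}$. Let $\bar\kappa=S^{-1}\sum_s\kappa_s$. The identities (8) hold under the same conditioning, with $\kappa_s$ in place of $\kappa$.

Let $\tilde F$ be defined like $\hat F$ but with the true $v_1$. Then $\tilde F-F(\rho,\bar\kappa)$ is an average of $S$ martingale differences. By Lemma B.1(ii), these differences and $\tilde F$ have second moments $\lesssim1$. Also $\|\hat v_1-v_1\|_2\lesssim(SN)^{-1/2}$. The two statistics are related by

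$$
\hat F_1+3=\frac{v_1^2}{\hat v_1^2}(\tilde F_1+3),\qquad
\hat F_2=\frac{v_1^2}{\hat v_1^2}\Big\{\tilde F_2-N\Big(\frac{\hat v_1}{v_1}-1\Big)^2\Big\}.
$$

It follows that $E\big[|\hat F-F(\rho,\bar\kappa)|\,1\{\hat v_1\ge v_1/2\}\big]\lesssim S^{-1/2}$. The point $(\rho,\bar\kappa)$ is feasible in the minimization. Lemma 3.1 therefore gives

$$
|\hat\rho-\rho|^2\le|\hat\rho^2-\rho^2|\le160m\,|\hat F-F(\rho,\bar\kappa)| .
$$

Jensen's inequality yields the bound $m^{1/2}S^{-1/4}$. Finally, $|\hat\rho-\rho|\le1$ for every $T$. ∎

### Proof of the Upper Bound in Theorem 2.2

Let $\tau_3=\sum_j\Sigma_{ij}^3$, which does not depend on $i$ or the partition. Let $U_s=N^{-1/2}\sum_ie_{si1}e_{si2}e_{si3}$. Conditional on the other schools, $U_s^2$ has mean $v_1v_2v_3\tau_3$. Given $\epsilon_{s2}$ and $\epsilon_{s3}$, it is the square of a linear form in $\epsilon_{s1}$. Lemma B.1(ii) therefore gives

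$$
EU_s^4\lesssim E\Big(N^{-1}\sum_ie_{si2}^2e_{si3}^2\Big)^2\lesssim1 .
$$

Put $\hat\tau_3=\sum_sU_s^2/(S\hat v_1\hat v_2\hat v_3)$. Off the exceptional events of the preceding proof, it estimates $\tau_3$ with mean absolute error $\lesssim S^{-1/2}$. By (15), the same holds for $\hat\tau$ and $\tau$.

Expanding $\sum_{j\ne i}\{\Sigma_{ij}+1/(N-1)\}^3$ and using (2) gives

$$
\Big(\frac{N\lambda}{N-1}\Big)^3\sum_jG_{ij}^3=\tau_3-1+\frac{3(\tau-1)}{N-1}-\frac2{(N-1)^2}.
$$

Moreover,

$$
\sum_jG_{ij}^3=\frac{k(N-m)(N-2m+1)}{m^3(N-1)^2}\ge\frac1{6m^3}.
$$

Substituting $\hat\tau$ and $\hat\tau_3$ estimates the increasing function $\lambda(\rho)^3$ with mean absolute error $\lesssim m^3S^{-1/2}$. The claim follows from $|a-b|^3\le4|a^3-b^3|$, (3) and Jensen's inequality. ∎

### Proof of Theorem 4.1

We first show that $\|g_2\|_2^2=\mathcal I$. Let $G$ and $\tilde G$ come from independent uniform partitions. The coefficient of $\theta^2$ in Lemma B.2(ii) gives

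$$
\|g_2\|_2^2=\frac{p^2}8E\{\operatorname{tr}(G\tilde G)\}^2+\frac p4E\operatorname{tr}(G\tilde GG\tilde G).
$$

Let $\omega=EG_{12}^2=\beta(1-\beta)/N$. Exchangeability and $G\mathbf 1=0$ imply

$$
EG_{12}G_{13}=-\frac{\omega}{N-2},\qquad EG_{12}G_{34}=\frac{2\omega}{(N-2)(N-3)}.
$$

Counting index patterns,

$$
E\{\operatorname{tr}(G\tilde G)\}^2=N(N-1)\omega^2\Big\{2+\frac4{N-2}+\frac4{(N-2)(N-3)}\Big\},
$$

$$
E\operatorname{tr}(G\tilde GG\tilde G)=N(N-1)\omega^2\Big\{1+\frac2{N-2}+\frac4{(N-2)(N-3)}\Big\}.
$$

Substituting these expressions and $p=T-1$ gives $\mathcal I$.

By Lemma 5.1, $(L_\lambda-1)/\lambda^2\to g_2$ in $L^2(\mathbb P_0)$ as $\lambda\downarrow0$. Dividing by $\sqrt{L_\lambda}+1\ge1$ shows that $(\sqrt{L_\lambda}-1)/\lambda^2\to g_2/2$ in $L^2(\mathbb P_0)$. The path is thus differentiable in quadratic mean in the parameter $\lambda^2$, with information $\mathcal I$.

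Consequently the log likelihood ratio of $S$ draws at $\lambda_S=\lambda(\rho_S)$ converges under the null to $\mathcal N(-h^2/2,h^2)$ (van der Vaart, 1998, Theorem 7.2 and Lemma 25.14). The Neyman–Pearson lemma and Le Cam's third lemma give the stated power bound for testing $\mathbb P_0$ against $\mathbb P_{\lambda_S}$. By Section 5, every test of $D(0,1)$ against $D(\lambda_S,1)$ is a randomized test of this kind. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let Assumptions 1 and 2 hold, and let $\epsilon$ be a vector of distinct variables $\epsilon_{sia}$. The following hold conditional on $\mathcal Z$ and any collection of the remaining $\epsilon_{sia}$.*

(i) *A monomial in $\epsilon$ of degree at most eight has mean zero if some entry has exponent one. A factor with exponent two can be replaced by its variance, $\sigma_{2a-1}^2+\sigma_{2a}^2$, without changing the mean.*

(ii) *For a vector $b$ and a symmetric matrix $H$ that are fixed under the conditioning, $\|b'\epsilon\|_8\lesssim|b|$ and $\|\epsilon'H\epsilon-E\epsilon'H\epsilon\|_4\lesssim\|H\|_F$.*

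*Proof.* Given $\mathcal Z$ and all the other differences, $\epsilon_{sia}$ has mean zero, the stated variance and an eighth moment $\lesssim1$. This follows from iterated expectations and proves (i).

For martingale differences $\xi_i$ and $q\ge2$, the inequalities of Burkholder and Minkowski give $\|\sum_i\xi_i\|_q^2\le K_q\sum_i\|\xi_i\|_q^2$. Taking $\xi_i=b_i\epsilon_i$ proves the first bound in (ii). For the second, take

$$
\xi_i=H_{ii}(\epsilon_i^2-E\epsilon_i^2)+2\epsilon_i\sum_{j<i}H_{ij}\epsilon_j .
$$

Hölder's inequality and the first bound give $\|\xi_i\|_4^2\lesssim\sum_{j\le i}H_{ij}^2$. ∎

For polynomials in $z=(z_1,\dots,z_N)\in(\mathbb R^p)^N$, use the inner product with norm $\|\sum_\nu c_\nu z^\nu\|^2=\sum_\nu\nu!\,c_\nu^2$. Let $\mathrm{He}$ be the linear map that sends $z^\nu$ to the monic Hermite polynomial with multi-index $\nu$. It is an isometry into $L^2(\mathbb P_0)$. For a symmetric $N\times N$ matrix $H$, put

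$$
q_H(z)=\frac12\sum_{i,i'}H_{ii'}\,z_i\cdot z_{i'},\qquad q_H^{(j)}=\frac{q_H^j}{j!}.
$$

**Lemma B.2.** *Let $H$ and $\tilde H$ be symmetric.*

(i) *If $\|H\|_{op}<1$, then $p$ independent $\mathcal N(0,I+H)$ columns have density $\sum_{j\ge0}\mathrm{He}[q_H^{(j)}]\in L^2(\mathbb P_0)$ with respect to $\mathbb P_0$.*

(ii) *If $\theta\ge0$ and $\theta\max\{\|H\|_{op}^2,\|\tilde H\|_{op}^2\}<1$, then*

$$
\sum_{j\ge0}\theta^j\big\langle q_H^{(j)},q_{\tilde H}^{(j)}\big\rangle=\det(I-\theta H\tilde H)^{-p/2}.
$$

(iii) *For $j\ge1$, $\|q_H^{(j)}\|^2\le\big\{3\big(2\|H\|_{op}^2+p\operatorname{tr}(H^2)/j\big)\big\}^j$.*

*Proof.* A Gaussian integral shows that the densities for two matrices of operator norm below one have inner product $\det(I-H\tilde H)^{-p/2}$ in $L^2(\mathbb P_0)$. In particular they are square integrable. Their Hermite coefficients are read from the generating function $E\exp(z\cdot X-|z|^2/2)=\exp q_H(z)$, where $X$ has the stated law. This proves (i). Applying it to $\sqrt\theta H$ and $\sqrt\theta\tilde H$ proves (ii).

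If $\theta>0$ and $\theta\|H\|_{op}^2\le1/2$, then (ii) gives $\|q_H^{(j)}\|^2\le\theta^{-j}\exp(p\theta\operatorname{tr}H^2)$. For $H\ne0$, the choice $1/\theta=2\|H\|_{op}^2+p\operatorname{tr}(H^2)/j$ proves (iii). The case $H=0$ is trivial. ∎
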